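# Gauss-Markov Processes and Gaussian Vectors: The Minimum Code Size up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum size of a lossy code for a Gaussian vector, under mean squared error and excess-distortion probability $\epsilon$, up to a factor that depends only on $\epsilon$. The same factor serves for every dimension, covariance matrix and distortion threshold. It stays bounded even when $\epsilon$ is exponentially small in the effective number of coded components. The formula is a reverse waterfilling whose water level is set by a quantile of the test-channel distortion. For the Gauss-Markov source, it strengthens the dispersion theorem of Tian and Kostina in two directions. First, one expansion of the rate, with error $O(1/n)$, covers fixed $\epsilon$, moderate deviations and large deviations. Second, for the nonstationary source we obtain the rate to the same accuracy at and above the distortion $d_{\max}$. At $d_{\max}$ and for $\epsilon<1/2$, the logarithm of the code size has a third-order term of order $n^{1/6}$.

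**Index Terms.** Lossy compression, finite blocklength analysis, sources with memory, unstable processes, dispersion, error exponents.

## I. Introduction

### A. Overview

The Gauss-Markov process with gain $a\ge0$ is
$$U_0=0,\qquad U_i=aU_{i-1}+Z_i,\tag{1}$$
where the $Z_i$ are independent $\mathcal N(0,\sigma^2)$. For a random vector $X\in\mathbb R^n$, let $M^\star(n,d,\epsilon)$ be the least size of a codebook $\mathcal C$ with $\mathbb P[\min_{y\in\mathcal C}\|X-y\|^2>nd]\le\epsilon$. Put $R(n,d,\epsilon)=\frac1n\log M^\star(n,d,\epsilon)$.

The main coding theorem of Tian and Kostina [1] concerns $X=U_1^n$ with $a>1$. For fixed $\epsilon$ and fixed $d<d_{\max}=\sigma^2/(a^2-1)$, it states that
$$R(n,d,\epsilon)=\mathbb R_U(d)+\sqrt{\frac{\mathbb V_U(d)}n}\,Q^{-1}(\epsilon)+O\Big(\frac1{\sqrt n\log n}\Big).\tag{2}$$
Taşçı and Kostina [3] reduced the remainder to $O(\log n/n)$, with the same restrictions on $\epsilon$ and $d$.

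Our main result, Theorem 1, is a nonasymptotic formula for $\log M^\star$ with bounded error, valid for all Gaussian vectors. Theorems 4 and 5 evaluate it for (1) and lift the two restrictions.

### B. Motivations

Expansion (2) gives no guarantee when the required reliability grows with the blocklength. It also stops at $d_{\max}$, although an unstable source still needs the positive rate $\log a$ there. This is the rate that appears in stabilization under communication constraints (see [1]). Finally, the constants in (2) depend on $a$ and $d$, so neither may vary with $n$. A bound that is uniform over covariance matrices addresses all three points.

### C. Notations

Logarithms are natural, $Q$ is the standard normal tail function, and $\mathbb E[F;\mathcal A]=\mathbb E[F1_{\mathcal A}]$. We write $D=nd$. A word $y$ *covers* the ball $\mathcal B(y)=\{x:\|x-y\|^2\le D\}$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. We write $f\asymp g$ if $c\le f/g\le C$.

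## II. Previous Works

### A. Fixed Excess-distortion Probability

Gray [4] found the rate-distortion function of Gaussian autoregressive sources. The dispersion of memoryless sources is due to Ingber and Kochman [5] and Kostina and Verdú [6]. Tian and Kostina treated (1) for $a<1$ in [2] and for $a>1$ in [1].

The closest result to ours is [3]. It gives $\log M^\star$ to within $O(\log n)$ for sources with independent components under asymptotic regularity conditions. These include Gaussian autoregressive sources with $d<d_{\max}$.

Tan [7] proved that the third-order term is $\frac12\log n+O(1)$ for discrete memoryless sources. He also observed that the bounds of Mahmood [8] give this term for the i.i.d. Gaussian source. Our refined converse uses the same mechanism as [7]: a reverse change of measure followed by two-dimensional anticoncentration. Here the relevant covariance can degenerate, and that case needs a separate argument.

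### B. Vanishing Probability and Covering

The excess-distortion exponent was found by Marton [9] for finite alphabets and by Ihara and Kubo [10] for the i.i.d. Gaussian source. Iriyama [11] studied it for general sources. Moderate deviations for memoryless sources appear in [12]. These results describe $\log\epsilon$ to first order. Our contribution in this regime is to determine $\epsilon$ itself up to a constant factor.

Dumer, Pinsker and Prelov [13] showed, under growth conditions, that the covering entropy of an ellipsoid is asymptotic to a logarithmic volume ratio. The quantity $H$ below is such a ratio.

## III. The Minimum Code Size of a Gaussian Vector

### A. Reverse Waterfilling at a Quantile

Translations and rotations preserve distortion. We may therefore assume that $X$ has independent coordinates $X_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_1^2\ge\dots\ge\sigma_n^2>0$. Put $G_i=X_i/\sigma_i$. For a water level $\theta\in(0,\sigma_1^2]$, define
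$$w_i=\min\Big(1,\frac{\sigma_i^2}\theta\Big),\qquad b_i=\min\Big(1,\frac\theta{\sigma_i^2}\Big),\qquad r_i=1-b_i,\qquad T=\sum_iw_iG_i^2,$$
$$H=\frac12\sum_i\log\frac1{b_i},\qquad W=\sum_ir_i,\qquad V=\sum_iw_i^2,\qquad N=W\Big(1-\frac WV\Big).$$
We also regard $G_i$ and $T$ as functions of $x\in\mathbb R^n$.

The optimal test channel at level $\theta$ has mutual information $H$, and its squared error is distributed as $\theta T$. The $k\ge1$ coordinates with $\sigma_i^2\ge\theta$ are called *active*, and $W$ is a weighted count of them. We have
$$N\le W\le k\le V,\qquad 1-e^{-2H}\le W\le2H.\tag{3}$$

**Definition 1.** The *quantile water level* $\theta_\epsilon$ is the largest $\theta\in(0,\sigma_1^2]$ such that
$$\mathbb P\Big[\sum_i\min(\theta,\sigma_i^2)\,G_i^2>nd\Big]\le\epsilon.\tag{4}$$
We also put $\ell=-\log\min(\epsilon,1-\epsilon)$.

### B. Coding Theorem

In the following theorems, $H,W,N$ are evaluated at $\theta_\epsilon$ unless another level is named.

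**Theorem 1 (Minimum code size).** For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. For every $n$, every Gaussian vector in $\mathbb R^n$, every $d>0$ and every $\epsilon\in(0,1)$ satisfying
$$\ell\le\kappa(1+W),\tag{5}$$
it holds that
$$\Big|\log M^\star(n,d,\epsilon)-H-\frac12\log(1+N)\Big|\le C_\kappa.$$

Condition (5) always holds with $\kappa=\ell$. Thus, with no assumption on the vector or on $d$, the error is bounded by a function of $\epsilon$ alone. Theorem 1 combines parts (b) of the next two theorems.

**Theorem 2 (Converse).**

(a) For any level $\theta$, any codebook $\mathcal C$ with $|\mathcal C|\le e^{H(\theta)}$, and any $D>0$,
$$\mathbb P\Big[\min_{y\in\mathcal C}\|X-y\|^2>D\Big]\ge\mathbb P\Big[\sum_i\min(\theta,\sigma_i^2)G_i^2>D\Big].$$
In particular, $\log M^\star\ge H$ for all $d$ and $\epsilon$.

(b) Under (5), $\log M^\star\ge H+\frac12\log(1+N)-C_\kappa$.

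**Theorem 3 (Achievability).**

(a) For all $d$ and $\epsilon$, $\log M^\star\le H+3\log(2+W+\ell)+C$.

(b) Under (5), $\log M^\star\le H+\frac12\log(1+N)+C_\kappa$.

The proofs are in Appendices B and C.

*Remark 1.* Theorem 2(a) says that the distortion of any code stochastically dominates that of the optimal test channel with the same rate. For one codeword, this is Anderson's inequality [14]. For equal variances, it is the volume converse of [5], [6].

### C. Distortion Balls and Covering

Two lemmas take the place of the lossy AEP of [1]. Both are proved in Appendix C. Define
$$S_1=\sum_ir_iG_i^2,\qquad S_2=\sum_ib_ir_iG_i^2.$$

**Lemma 1 (Distortion balls).** Let $\theta=1$. For a random word $Y$, put $p_Y(x,s)=\mathbb P[\|x-Y\|^2\le T(x)+s]$.

(a) Let $W\ge1/2$ and $\Lambda\ge1$. There is a $Y$ such that
$$p_Y(x,s)\ge\frac{c\,e^{-H}}{\Lambda W}$$
whenever $s\ge0$ and $e^{-\Lambda}\le S_1(x)+s\le e^\Lambda$.

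(b) Let $t>0$ and $\sqrt{1+N}\le u\le W/100$. There is a $Y$ such that
$$p_Y(x,s)\ge\frac{c\,e^{-H}}u\min\big(e^{s/t},e^{s/(3t)}\big)$$
whenever $|s|\le tu$, $|S_1(x)/t-W|\le u$ and $S_2(x)\le tu^2$.

**Lemma 2 (Covering an ellipsoid).** Suppose that $H(\theta)=h$ is a positive integer and that $u\ge2+W(\theta)$. For every $D$, some codebook of size at most $Cu^3e^h$ covers $\{\theta T\le D\}$ except for a set of probability at most $Ce^{-u}/\sqrt{V(\theta)}$.

## IV. The Gauss-Markov Source

In this section and in Appendix D, constants may depend on the fixed parameters.

### A. Rate-distortion Function and Exponent

Let $\langle\cdot\rangle$ denote the average over $\omega\in[0,\pi]$. Put $g(\omega)=1+a^2-2a\cos\omega$, $f_\theta=\min(\theta,\sigma^2/g)$, and
$$\mathsf R(\theta)=\tfrac12\big\langle\log\max(g,\sigma^2/\theta)\big\rangle,\qquad\mathsf D(\theta)=\langle f_\theta\rangle,\qquad\mathsf V(\theta)=\frac{\langle f_\theta^2\rangle}{2\theta^2}.$$
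Let $\theta_{\max}=\sigma^2/(1-a)^2$ and $d_{\max}=\sigma^2/|1-a^2|$, both infinite if $a=1$. The quantities in (2) are $\mathbb R_U(d)=\mathsf R(\theta)$ and $\mathbb V_U(d)=\mathsf V(\theta)$, where $\mathsf D(\theta)=d$.

For $d>0$ and $0<\theta<\theta_{\max}$, define
$$\mathsf E(\theta)=\frac12\max_{\lambda<1/\theta}\big\{\lambda d+\langle\log(1-\lambda f_\theta)\rangle\big\},\qquad z(\theta)=\operatorname{sgn}(d-\mathsf D(\theta))\sqrt{2\mathsf E(\theta)}.\tag{6}$$
Put $\rho=\lambda\theta/(1-\lambda\theta)$ at the maximizer. Appendix D shows that $z$ decreases strictly from $+\infty$ to a limit $z_{\min}$, which is negative if $d<d_{\max}$. Define $\mathcal R_d$ on $(z_{\min},\infty)$ by $\mathcal R_d(z(\theta))=\mathsf R(\theta)$.

### B. From Fixed to Exponentially Small Probability

**Theorem 4.** Fix $a\ge0$, $d>0$ and a compact set $\mathcal K\subset(z_{\min},\infty)$. Uniformly over all $\epsilon$ with $Q^{-1}(\epsilon)/\sqrt n\in\mathcal K$,
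$$R(n,d,\epsilon)=\mathcal R_d\Big(\frac{Q^{-1}(\epsilon)}{\sqrt n}\Big)+\frac{\log n}{2n}+O\Big(\frac1n\Big).$$

**Corollary 1.**

(a) If $d<d_{\max}$, there is a $c>0$ such that, uniformly over $\ell\le cn$,
$$R(n,d,\epsilon)=\mathbb R_U(d)+\sqrt{\frac{\mathbb V_U(d)}n}\,Q^{-1}(\epsilon)+\frac{\log n}{2n}+O\Big(\frac\ell n\Big).$$

(b) Fix $\theta\in(0,\theta_{\max})$. Let $\epsilon_n^\star$ be the infimum of the excess-distortion probability over codebooks of size $\lceil e^{n\mathsf R(\theta)}\rceil$. If $d>\mathsf D(\theta)$, then
$$\epsilon_n^\star\asymp n^{(\rho-1)/2}e^{-n\mathsf E(\theta)}.$$
If $d<\mathsf D(\theta)$, the same formula holds for $1-\epsilon_n^\star$.

Part (a) contains (2) as the case of fixed $\epsilon$.

### C. At and Above the Maximum Distortion

For $a>1$, it is shown in [1] that $\mathsf R(\theta_{\max})=\log a$ and
$$\mathbb V_0:=\mathsf V(\theta_{\max})=\frac{(1+a^2)(a-1)}{2(a+1)^3}.$$

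**Theorem 5.** Fix $a>1$, $\epsilon\in(0,1)$ and $d\ge d_{\max}$. Put $q=\sqrt{\mathbb V_0}\,Q^{-1}(\epsilon)$. Then
$$\log M^\star=n\log a+O(1)+\begin{cases}q\sqrt n+\dfrac35\Big(\dfrac{3\pi\sqrt a}{a-1}\Big)^{2/3}q^{5/3}n^{1/6}+\dfrac14\log n,&d=d_{\max},\ \epsilon<\frac12,\\[2mm]0,&d=d_{\max},\ \epsilon=\frac12,\\[1mm]-\frac14\log n,&d=d_{\max},\ \epsilon>\frac12,\\[1mm]-\frac12\log n,&d>d_{\max}.\end{cases}$$

*Remark 2.* The operational dispersion of [1] is defined by letting $n\to\infty$ and then $\epsilon\to0$. It therefore equals $\mathbb V_0$ at $d_{\max}$ and zero above $d_{\max}$. The first case also shows that the $O(\log n/n)$ remainder of [3] cannot extend to the endpoint.

The results of this section are proved in Appendix D.

## V. Discussion

### A. The Largest Eigenvalue

For $a>1$, one eigenvalue of the covariance matrix grows like $a^{2n}$. The proof in [1] treats it separately and builds a typical set from an estimate of $a$. Here the variances enter the error estimates only through $w_i,b_i\in(0,1]$. A large eigenvalue thus needs no special treatment, and no estimator is used.

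### B. Scope

We do not identify the bounded term in Theorem 1, and the constants are not optimized. When $\ell/(1+W)$ is unbounded, we have only parts (a) of Theorems 2 and 3, whose gap is logarithmic. The estimation bounds of [1] are not addressed.

## VI. Conclusion

Reverse waterfilling at a quantile gives the minimum code size of a Gaussian vector up to a factor independent of dimension, covariance and distortion. For the Gauss-Markov source, this extends the Gaussian approximation to exponentially small probabilities and describes its breakdown at $d_{\max}$. The exact order of $M^\star$ outside (5) is left open.

## Appendix A: Auxiliary Lemmas

Rescaling $X$ and $D$ lets us set any one water level to $1$. If $\theta_\epsilon=\sigma_1^2$, the zero word suffices, so $M^\star=1$ and $H=N=0$. We exclude this trivial case. Then (4) holds with equality at $\theta_\epsilon$.

### A. Quadratic Forms

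A *form* is a random variable $F=\sum_i(\alpha_i\xi_i^2+\lambda_i\xi_i)+\text{const}$, with $\xi_i$ independent standard normal. We call the $\alpha_i$ its *weights*. Its variance is $\sum_i(2\alpha_i^2+\lambda_i^2)$.

**Lemma 3.** Let $F,F'$ be forms in the same variables. Suppose that the weights of $F$ satisfy $|\alpha_i|\le K$, and put $v=\sum_i\alpha_i^2$. Let $J,J'$ be unit intervals. The following hold with constants depending only on $K$.

(a) If the weights of $F'$ lie in $[-\frac14,\frac14]$, then
$$\mathbb E[e^{F'};F\in J]\le Ce^{\mathbb EF'+\operatorname{Var}F'}/\sqrt v.$$
Consequently, for any form $F'$ and any $s>0$ with $s^2\ge\operatorname{Var}F'$,
$$\mathbb P[F\in J,\ |F'-\mathbb EF'|\ge x]\le Ce^{-x/(4s)}/\sqrt v.\tag{7}$$

(b) If the weights of $F'$ lie in $[-K,K]$, then $\mathbb P[F\in J,F'\in J']\le C/\sqrt{\det\operatorname{Cov}(F,F')}$.

(c) If all $\lambda_i=0$ and $v$ is large enough, the density of $F$ is at least $c/\sqrt v$ within distance $1$ of $\mathbb EF$.

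(d) The variable $T$ lies in any given interval of length $s\le1$ with probability at most $C\sqrt{s/V}$.

*Proof.* Esseen's inequality [16] states that a random vector in $\mathbb R^j$ with characteristic function $\varphi$ lies in a cube of side $s$ with probability at most $C_js^j\int_{[-1/s,1/s]^j}|\varphi|$. Also,
$$\big|\mathbb Ee^{\mathrm i(\alpha\xi^2+\lambda\xi)}\big|=(1+4\alpha^2)^{-1/4}\exp\Big(-\frac{\lambda^2}{2(1+4\alpha^2)}\Big).$$
Hence any form $F''$ with bounded weights satisfies $|\mathbb Ee^{\mathrm iF''}|\le e^{-c\operatorname{Var}F''}$. This proves (b), and (a) for $F'=0$.

For general $F'$ in (a), use $\log\mathbb Ee^{\alpha(\xi^2-1)+\lambda\xi}\le2\alpha^2+\lambda^2$ for $|\alpha|\le\frac14$. Tilting by $e^{F'}$ leaves the $\xi_i$ independent and Gaussian, with variances in $[\frac23,2]$. The case $F'=0$ then applies under the tilted law. For (7), apply (a) to $\pm(F'-\mathbb EF')/(4s)$.

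For (c) and (d), use $1+px\ge(1+x)^p$ for $p\in[0,1]$ and $x\ge0$. If $v\ge4K^2$, the characteristic function of the standardized $F$ has modulus at most
$$(1+2K^2y^2/v)^{-v/(4K^2)}\le(1+y^2/2)^{-1}.$$
Along any sequence with $v\to\infty$, Lyapunov's theorem and dominated convergence give uniform convergence of the standardized density to the normal density. This proves (c).

The characteristic function of $T$ has modulus at most $(1+4y^2)^{-V/4}$. Since $V\ge1$, its integral over $|y|\le1/s$ is at most $C/\sqrt{sV}$. This proves (d). ∎

### B. Changing the Water Level

**Lemma 4.** Let $\theta\le\theta'\le\sigma_1^2$, and mark quantities at level $\theta'$ by primes. Put $\delta_i=\log(b_i'/b_i)\ge0$, so that $\sum_i\delta_i=2(H-H')$. Then
$$\theta'T'=\theta(T+\Upsilon),\qquad\text{where }\Upsilon=\sum_i(e^{\delta_i}-1)G_i^2,$$
and
$$0\le W-W'\le2(H-H'),\qquad e^{-4(H-H')}V\le V'\le V,\qquad W\min(1,\max_i\delta_i)\le2(H-H').$$

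*Proof.* We have $\theta w_i=\sigma_i^2b_i$, and $\delta_i>0$ only if $w_i=1$. This gives the identity. The three bounds follow, in order, from $b_i'-b_i\le\delta_i$, from $\theta'/\theta=e^{\delta_1}$, and from $\delta_i=\min(\delta_1,\log(1/b_i))\ge r_i\min(1,\delta_1)$. ∎

### C. Tilting the Source

Let $\theta=1$, and let $p$ be the density of $X$. Choose the unique $\beta<1$ with $\sum_iw_i/(1-\beta w_i)=D$, and put
$$t=\frac1{1-\beta},\qquad v_i=\frac{w_i}{t(1-\beta w_i)},\qquad\tilde p=p\,e^{I+\beta(T-D)/2},\tag{8}$$
where $I$ normalizes $\tilde p$. Then $v_i\le1$, with equality on active coordinates, and $t\sum_iv_i=D$.

Under the law $\tilde{\mathbb P}$ with density $\tilde p$, the $X_i$ are independent $\mathcal N(0,tv_i/b_i)$. So $T$ is a form with weights $tv_i$ and mean $D$, and $I$ is the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$. Define
$$\phi=\frac{e^{-I}}{\sqrt V},\qquad\mathcal A_m=\{m-1\le D-T<m\},\qquad\zeta=\max\Big(\frac{|S_1/t-W|}{\sqrt{1+N}},\frac{S_2}{t(1+N)}\Big).$$
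With $\gamma=W/V$, the relation $r_iw_i=r_i$ gives
$$N=\sum_ib_ir_i+\sum_i(r_i-\gamma w_i)^2.\tag{9}$$

**Lemma 5.** Suppose that $\theta_\epsilon=1$, that (5) holds, and that $W$ is large enough in terms of $\kappa$. Then $I\le\ell$, $t\asymp1$ and $v_i\asymp w_i$. Moreover,
$$\mathbb P[\mathcal A_0]\ge c\phi,\qquad\mathbb P[\mathcal A_1]\ge c\phi,\tag{10}$$
$$\mathbb P[\mathcal A_m\cap\{\zeta\ge x\}]\le C\phi\,e^{C|m|-cx}\qquad(m\in\mathbb Z,\ x\ge0).\tag{11}$$
The constants depend only on $\kappa$.

*Proof.* By (8), $\epsilon\le e^{-I}$ if $\beta\ge0$, and $1-\epsilon\le e^{-I}$ if $\beta\le0$. Keeping only active coordinates in the relative entropy, we get
$$\tfrac k2(t-1-\log t)\le I\le\ell\le2\kappa k.$$
Thus $t\asymp1$ and $v_i\asymp w_i$. Now (10) follows from (8) and Lemma 3(c).

By (9), under $\tilde{\mathbb P}$ the forms $S_1-\gamma T$ and $S_2$ have variance at most $CN$. The first has mean $tW-\gamma D$, and the second has mean at most $tN$. On $\mathcal A_m$ we have $|T-D|\le|m|+1$ and $p\le Ce^{-I+C|m|}\tilde p$. Applying (7) with $F=T$ to each of the two forms gives (11). ∎

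## Appendix B: Converse Proof

### A. Proof of Theorem 2(a)

Set $\theta=1$, so that $T(x)=\sum_ib_ix_i^2$. Put $\mathcal E=\{T\le D\}$ and $\bar p=p\,e^{(T-D)/2}$. Then $p\ge\bar p$ exactly on $\mathcal E$, and
$$\bar p(x)=\text{const}\cdot\exp\Big(-\frac12\sum_{i>k}(\sigma_i^{-2}-1)x_i^2\Big).$$
Prékopa's theorem [15] states that marginals of log-concave functions are log-concave. Hence $y\mapsto\int_{\mathcal B(y)}\bar p$ is even and log-concave, and so is largest at $y=0$.

The map $x_i\mapsto x_i/\sqrt{b_i}$ sends $\mathcal B(0)$ onto $\mathcal E$, has determinant $e^H$, and leaves $\bar p$ unchanged. Therefore
$$\mathbb P\Big[\bigcup_{y\in\mathcal C}\mathcal B(y)\Big]\le\int_{\mathcal E}(p-\bar p)+|\mathcal C|\,e^{-H}\int_{\mathcal E}\bar p\le\mathbb P[\mathcal E].$$
If $\log|\mathcal C|<H(\theta_\epsilon)$, then $\log|\mathcal C|=H(\theta)$ for some $\theta>\theta_\epsilon$. By Definition 1, the excess-distortion probability then exceeds $\epsilon$. ∎

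### B. Proof of Theorem 2(b)

Constants may depend on $\kappa$. By part (a), we may assume that $N$, and hence $W$, exceeds a large constant. Set $\theta_\epsilon=1$.

*Step 1: reduction to one ball.* Let $\mathcal G$ be the set of $x$ with $T>D-1$ that satisfy at least one of
$$T>D+\log N,\qquad S_1\le t(W+N/4).$$
A code with excess-distortion probability at most $\epsilon$ covers probability at least $\mathbb P[T\le D]$. By (10), it covers at least $\mathbb P[\mathcal A_1]\ge c\phi$ inside $\{T>D-1\}$. By (11), the set $\{T>D-1\}\setminus\mathcal G$ has probability at most $C\phi N^Ce^{-c\sqrt N}$. So the code covers at least $c\phi/2$ inside $\mathcal G$, and it suffices to prove that
$$\mathbb P[\mathcal B(y)\cap\mathcal G]\le C\phi\,e^{-H}/\sqrt N\qquad\text{for every }y.\tag{12}$$

*Step 2: change of measure.* Fix $y$. Put $L=\|x-y\|^2$ and $m_y=\sum_i(1-v_i)y_i^2$. Let $\mathbb P_y$, with density $p_y$, be the law under which $X_i=v_iy_i+\sqrt{tv_i}\,\xi_i$. Completing squares gives
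$$\tilde p\,e^{(T-L)/(2t)}=e^{-H-m_y/(2t)}p_y.$$
Since $\beta+1/t=1$, inequality (12) is equivalent to
$$e^{-m_y/(2t)}\,\mathbb E_y\big[e^{-(T-D)/2-(D-L)/(2t)};\ \{L\le D\}\cap\mathcal G\big]\le\frac C{\sqrt{VN}}.\tag{13}$$

Under $\mathbb P_y$, the form $L$ has weights $tv_i$. It therefore lies in any unit interval with probability at most $C/\sqrt V$. Summing over such intervals proves (13) when $m_y>t\log N$. It also gives the required bound for the contributions of $\{T>D+\log N\}$ and $\{L<D-t\log N\}$. What remains is the case $m_y\le t\log N$ and the event
$$D-t\log N\le L\le D,\qquad T>D-1,\qquad S_1\le t(W+N/4).\tag{14}$$

Let $\Psi=\min_\mu\operatorname{Var}_y(T-L+\mu L)$. Explicitly,
$$\Psi=\min_\mu\Big\{2t^2\sum_i(\mu v_i-r_i)^2+4t\sum_iv_i\big(b_i-\mu(1-v_i)\big)^2y_i^2\Big\}.\tag{15}$$
Fix a small constant $\delta>0$, to be chosen in Step 4.

*Step 3: the case $\Psi\ge\delta N$.* Here $\det\operatorname{Cov}_y(L,T)=\Psi\operatorname{Var}_yL\ge c\delta VN$. Apply Lemma 3(b) and sum the exponential weight in (13) over unit squares in $\{L\le D,\ T>D-1\}$. This proves (13).

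*Step 4: the case $\Psi<\delta N$.* Let $\mu$ attain (15). On active coordinates $v_i=w_i$. On the others, $r_i=0$ and $v_i\asymp w_i$. Hence
$$\sum_i(\gamma w_i-r_i)^2+(\mu-\gamma)^2V=\sum_i(\mu w_i-r_i)^2\le C\delta N.$$
For small $\delta$, this gives $|\mu|\le2$. Then (9) and the second sum in (15) yield
$$\sum_ib_ir_i\ge(1-C\delta)N,\qquad\sum_iv_ib_i^2y_i^2\le C\delta N+8t\log N.\tag{16}$$

Put $\nu=0$ if $W\le V/2$, and $\nu=1$ otherwise. Consider the form
$$\Xi=T-L-S_1+tW+\nu(L-D).$$
Its mean is
$$\mathbb E_y\Xi=\sum_i(2v_i-1)b_i^2y_i^2-t\sum_ib_ir_i+\nu\sum_i(1-v_i)^2y_i^2.$$
Since $2v_i-1\le v_i$, (16) gives $\mathbb E_y\Xi\le-3tN/4$ for $\delta$ small and $N$ large.

The weights of $\Xi$ are $t(\nu v_i-1+b_i^2)$. If $\nu=0$, their squares sum to at most $4t^2W$, and $W\le2N$. If $\nu=1$, their squares sum to at most $C(V-W)$, and $V-W\le2N$. The linear coefficients of $\Xi$ are at most $2\sqrt{tv_i}\,b_i|y_i|$ in absolute value. Thus $\operatorname{Var}_y\Xi\le CN$.

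On (14) we have $\Xi\ge-1-tN/4-t\log N\ge-tN/2$. By (7), the part of (14) with $L$ in a given unit interval has $\mathbb P_y$-probability at most $Ce^{-c\sqrt N}/\sqrt V$. Summing over intervals proves (13). ∎

## Appendix C: Achievability Proof

We use the standard random coding bound: if one random word covers $x$ with probability at least $p_0$, then $M$ independent words all miss $x$ with probability at most $e^{-Mp_0}$. Some realization of the codebook does at least as well as the average.

### A. Proof of Lemma 1

Take $Y_i=\sqrt{r_i/b_i}\,\eta_i$ for $i\le k$ and $Y_i=0$ otherwise, where $\eta\in\mathbb R^k$ is random. For fixed $x$, substitute $\eta_i=\sqrt{r_i}\,G_i-\sqrt{b_i}\,\xi_i$. Then $d\eta=e^{-H}d\xi$ and
$$\Delta:=\|x-Y\|^2-T=\|\xi\|^2-\|\eta\|^2=\sum_{i\le k}r_i\xi_i^2+2\sum_{i\le k}\sqrt{b_ir_i}\,G_i\xi_i-S_1.\tag{17}$$

*(a)* Let $\log(W\varrho^2)$ be uniform on $[-12\Lambda,12\Lambda]$. Given $\varrho>0$, let $\eta\sim\mathcal N(0,\varrho^2\mathsf I_k)$. By (17),
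$$p_Y(x,s)=e^{-H}\,\mathbb E\big[e^{\Delta/(2\varrho^2)};\Delta\le s\big],$$
where on the right $\xi=\varrho\hat\xi$, with $\hat\xi$ standard normal and independent of $\varrho$.

Write $\Delta=A\varrho^2+2B\varrho-S_1$. Then $\mathbb EA=W$, $\mathbb EA^2\le3W^2$ and $\mathbb EB^2\le S_1$. The Paley–Zygmund inequality gives $\mathbb P[A\ge W/2]\ge1/12$. By Markov's inequality and the symmetry $\hat\xi\mapsto-\hat\xi$, the event
$$W/2\le A\le48W,\qquad0\le B\le\sqrt{48S_1}$$
has probability at least $1/48$. On this event, the positive root $\varrho_*$ of $\Delta=s$ satisfies
$$W\varrho_*^2/2\le S_1+s\le(96W+192)\varrho_*^2\le480W\varrho_*^2.$$
For $e^{-1/W}\varrho_*\le\varrho\le\varrho_*$, we have
$$s\ge\Delta\ge-2(S_1+s)/W\ge-C\varrho^2.$$
This interval lies in the support of $\varrho$ and has probability $1/(12\Lambda W)$. Part (a) follows.

*(b)* Let $\eta$ have density proportional to $\|\eta\|^{-k}$ on the shell
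$$\big|\|\eta\|^2/(tk)-1\big|\le50u/W.$$
Use polar coordinates $\xi=\sqrt{tk}\,\varrho\hat\xi$, with $\hat\xi$ now uniform on the unit sphere. The shell has logarithmic width at most $Cu/W$, so
$$p_Y(x,s)\ge\frac{cWe^{-H}}u\,\mathbb E\int\Big(\frac{\|\xi\|}{\|\eta\|}\Big)^k1\{\Delta\le s,\ \eta\in\text{shell}\}\,\frac{d\varrho}\varrho.\tag{18}$$
Write $\Delta/t=A\varrho^2+2B\varrho-S_1/t$. The moments of the uniform law on the sphere give
$$\mathbb EA=W,\qquad\operatorname{Var}A=\frac{2k}{k+2}\Big(\sum_ir_i^2-\frac{W^2}k\Big)\le2N,\qquad\mathbb EB^2=\frac{S_2}t\le u^2.$$
Hence $|A-W|\le3u$ and $|B|\le2u$ with probability at least $1/2$.

On this event, consider the interval $|\varrho-1|\le20u/W\le1/5$. There $|\Delta/t-W(\varrho^2-1)|\le11u$. So $\Delta/t$ passes from below $-2u$ to above $2u$, with derivative at most $3W$ in absolute value. It therefore lies in $[s/t-1,s/t]$ on a set of $\varrho$ of length at least $1/(3W)$.

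For these $\varrho$, the quantity $\|\eta\|^2/(tk)=\varrho^2-\Delta/(tk)$ is within $46u/W$ of $1$, so $\eta$ is in the shell. Moreover,
$$\Big(\frac{\|\xi\|}{\|\eta\|}\Big)^k=\Big(1-\frac\Delta{\|\xi\|^2}\Big)^{-k/2}\ge e^{\Delta/(2t\varrho^2)}\ge e^{-1}\min\big(e^{s/t},e^{s/(3t)}\big).$$
Substituting into (18) proves (b). ∎

### B. Proof of Lemma 2

For $j=0,\dots,h$, let $\theta_j$ be the level with $H=j$, and let $\mathcal E_j=\{\theta_jT_j\le D\}$. These sets increase with $j$, and $\mathcal E_0=\mathcal B(0)$ is covered by the zero word.

Fix $j\ge1$, rescale so that $\theta_j=1$, and put $u_j=u+3(h-j)$. By (3) and Lemma 4, $1/2\le W_j\le u_j$. Lemma 4 also gives
$$\mathcal E_j\setminus\mathcal E_{j-1}=\{0\le D-T_j<\Upsilon\},$$
where the weights of $\Upsilon$ are nonnegative and sum to at most $e^2-1<7$. With $S_1$ taken at level $\theta_j$, Lemma 3(a) yields
$$\mathbb E\big[e^{S_1/(8W_j)};\mathcal E_j\setminus\mathcal E_{j-1}\big]\le\sum_{m\ge0}e^{-m/56}\,\mathbb E\big[e^{S_1/(8W_j)+\Upsilon/56};\ m\le D-T_j<m+1\big]\le\frac C{\sqrt{V_j}}.\tag{19}$$

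Discard the points of $\mathcal E_j\setminus\mathcal E_{j-1}$ with $S_1>8W_ju_j$ or $D-T_j<e^{-2u_j}$. By (19) and Lemma 3(d), they have probability at most $Ce^{-u_j}/\sqrt{V_j}$.

The other points satisfy the hypotheses of Lemma 1(a) with $s=e^{-2u_j}$ and $\Lambda=2u_j$. With $\lceil Cu_j^3e^j\rceil$ random words, each is missed with probability at most $e^{-u_j}$. By (19) again, the uncovered part of $\mathcal E_j\setminus\mathcal E_{j-1}$ has expected probability at most
$$Ce^{-u_j}/\sqrt{V_j}\le Ce^{-u-(h-j)}/\sqrt{V_h}.$$
Sum the sizes and the uncovered probabilities over $j$. ∎

### C. Proof of Theorem 3(a)

Let $\Phi(h)=\mathbb P[\theta T>D]$ at the level with $H(\theta)=h$. This function is continuous. Between the finitely many points where $k$ changes, $d\log\theta/dh=-2/k$. The chi-square densities satisfy $xp_k(x)=kp_{k+2}(x)$. Conditioning on the inactive coordinates and differentiating therefore gives
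$$-\Phi'(h)=2\psi(D/\theta),$$
where $\psi$ is the density of $T+\chi_2^2$, with independent summands.

Since $\chi^2_2$ is exponential,
$$\psi(x)=\tfrac12e^{-x/2}\,\mathbb E[e^{T/2};T\le x].$$
As $w_i\le1$, Prékopa's theorem shows that $\psi$ is log-concave. The same formula gives $\mathbb P[T+\chi_2^2>D/\theta]=\Phi-\Phi'$.

A log-concave density with distribution function $F$ and variance $v$ is at least $c\min(F,1-F)/\sqrt v$ [17, Prop. 4.1]. Here $v=2V+4\le6V$, so $-\Phi'\ge c(\min(\Phi,1-\Phi)+\Phi')/\sqrt V$. Rearranging,
$$-\Phi'\ge c\min(\Phi,1-\Phi)/\sqrt V.$$

Now $\Phi(H)=\epsilon$. Take $h=\lceil H\rceil+1$. Either $\Phi(h)\le\epsilon/2$, or $\min(\Phi,1-\Phi)\ge e^{-\ell}/2$ throughout $[H,h]$. In both cases,
$$\Phi(h)\le\epsilon-ce^{-\ell}/\sqrt{V_h}.$$
By Lemma 4, $W_h\le W+4$. Lemma 2 with $u=W+\ell+C$, for $C$ large, gives the required code. ∎

### D. Proof of Theorem 3(b)

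Constants may depend on $\kappa$. If $W$ is bounded, so is $\ell$, and part (a) suffices. We therefore choose a large constant $K$ and then assume that $W$ is large in terms of $K$ and $\kappa$. Set $\theta_\epsilon=1$.

By (10), $\mathbb P[T>D+1]\le\epsilon-c_0\phi$ for some $c_0>0$. It suffices to cover $\bigcup_{m\ge0}\mathcal A_m$ except for probability $c_0\phi$.

*Layers with $0\le m\le W^{1/3}$.* Put $u_m=K(m+1)\sqrt{1+N}$, which is at most $W/100$. A point of $\mathcal A_m$ with $\zeta\le K(m+1)$ satisfies the hypotheses of Lemma 1(b) with $u=u_m$ and $s=m-1$. One random word covers it with probability at least $ce^{-H+cm}/u_m$. Draw
$$\big\lceil CK(m+1)u_me^{H-cm}\big\rceil$$
words, so that it is missed with probability at most $e^{-K(m+1)}$. By (11), the expected uncovered probability in these layers is at most
$$C\phi\sum_{m\ge0}e^{Cm-cK(m+1)}\le c_0\phi/2$$
for $K$ large. The number of words is at most $CK^2\sqrt{1+N}\,e^H+W^{1/3}+1$, and $W\le2H$.

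*Layers with $m>W^{1/3}$.* Let $\theta'$ be the level with $H'=\lfloor H-3\log W\rfloor$, which is positive by (3). Apply Lemma 2 at this level with $u=2+W+\ell\le CW$. It uses at most $Ce^H$ words. By Lemma 4 and $I\le\ell$, they cover $\{\theta'T'\le D\}$ except for probability $CW^6e^{-W}\phi$.

A point of $\mathcal A_m$ outside that ellipsoid has $\Upsilon>m-1$. By Lemma 4, the weights of $\Upsilon$ sum to at most $C\log W$, and each is at most $C(\log W)/W$. Apply Lemma 3(a) under $\tilde{\mathbb P}$, with $F=T$ and $F'=\lambda\Upsilon$. For a large enough constant $\lambda$, and $W$ large,
$$\mathbb P[\mathcal A_m\cap\{\Upsilon>m-1\}]\le C\phi\,e^{Cm-\lambda(m-1)}W^{C\lambda}\le C\phi\,W^Ce^{-m}.$$
The total uncovered probability in these layers is at most $C\phi W^Ce^{-W^{1/3}}\le c_0\phi/2$.

The union of all the codebooks has at most $C_\kappa\sqrt{1+N}\,e^H$ words. ∎

## Appendix D: Proofs for the Gauss-Markov Source

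### A. Eigenvalue Sums

We use the interlacing argument of [1], [2]. The covariance matrix of $U_1^n$ is $\sigma^2(\mathsf F'\mathsf F)^{-1}$, where $\mathsf F$ has $1$ on the diagonal and $-a$ just below it. The eigenvalues $\mu_1\le\dots\le\mu_n$ of $\mathsf F'\mathsf F$ lie in $(0,(1+a)^2]$ and have product $1$.

The leading principal submatrix of order $n-1$ is tridiagonal Toeplitz, with eigenvalues $g(j\pi/n)$. Hence $\mu_j\le g(j\pi/n)\le\mu_{j+1}$ for $j<n$. For every monotone $\psi$ on $[0,(1+a)^2]$, it follows that
$$\Big|\sum_i\psi(\mu_i)-n\langle\psi(g)\rangle\Big|\le C\sup|\psi|.\tag{20}$$
Since $\prod_i\mu_i=1$, we have $H=\frac12\sum_i\log\max(\mu_i,\sigma^2/\theta)$. Thus, locally uniformly in $\theta$,
$$H=n\mathsf R(\theta)+O(1),\qquad W=n\big\langle(1-\theta g/\sigma^2)_+\big\rangle+O(1),\qquad V-W=\sum_ib_iw_i^2\asymp n.\tag{21}$$

### B. Proof of Theorem 4 and Corollary 1

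All estimates are uniform for $\theta$ in compact subsets of $(0,\theta_{\max})$.

*The function $z$.* Put $\pi_\theta=\langle1\{\sigma^2/g>\theta\}\rangle>0$. Then $\mathsf D'=\pi_\theta$ and $\mathsf R'=-\pi_\theta/(2\theta)$. The maximizer in (6) solves $\langle f_\theta/(1-\lambda f_\theta)\rangle=d$. It is locally Lipschitz in $\theta$ and has the sign of $d-\mathsf D(\theta)$. The envelope theorem gives $\mathsf E'=\rho\mathsf R'$. Also,
$$\mathsf E=\frac12\Big\langle\frac{\lambda f_\theta}{1-\lambda f_\theta}+\log(1-\lambda f_\theta)\Big\rangle=\frac12\rho^2\,\mathsf V\cdot(1+O(\rho)),\qquad\mathsf E\asymp\lambda^2.$$
Away from the at most one point where $\rho=0$, we obtain
$$-z'=-\frac\rho z\,\mathsf R'\asymp1,\qquad\mathcal R_d'=\frac z\rho=\sqrt{\mathsf V(\theta)}+O(z).\tag{22}$$
So $z$ is strictly decreasing and locally bi-Lipschitz. Taking $\lambda=1/(2\theta)$ in (6) shows that $z\to\infty$ as $\theta\to0$.

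*The tail of $T$.* We claim that
$$Q^{-1}\big(\mathbb P[\theta T>nd]\big)=\sqrt n\,z(\theta)+O(n^{-1/2}).\tag{23}$$
The argument is the classical tilting method of Bahadur and Rao [18]. Use (8) with $D=nd/\theta$. Since $tk\le D\le tn$ and $k\asymp n$, we have $t\asymp1$ and $I\asymp n\beta^2$.

The number $I$ is the maximum obtained from $n\mathsf E$ by replacing the integral with the eigenvalue sum, and its maximizer is $\beta/\theta$. Evaluating each objective at the other's maximizer and using (20), we get
$$|I-n\mathsf E|\le C(|\beta|+|\lambda|)\le C\big(\sqrt I+\sqrt{n\mathsf E}\big)/\sqrt n.$$
If $\beta$ and $\lambda$ differ in sign, then $d=\mathsf D(\theta)+O(1/n)$ by (20), and both are $O(1/n)$. In all cases,
$$z_n:=\operatorname{sgn}(\beta)\sqrt{2I}=\sqrt n\,z(\theta)+O(n^{-1/2}).$$

Suppose that $\beta\ge0$. Let $\tau$ be $\beta/2$ times the standard deviation of $T$ under $\tilde{\mathbb P}$, so that $\tau=z_n(1+O(\beta))$. The Berry–Esseen theorem under $\tilde{\mathbb P}$ gives
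$$\mathbb P[T>D]=e^{-I}\big(e^{\tau^2/2}Q(\tau)+O(n^{-1/2})\big).$$
The function $e^{\tau^2/2}Q(\tau)$ is of order $1/(1+\tau)$, and its logarithmic derivative is $O(1/(1+\tau))$. For $\beta$ below a small constant, it follows that
$$\log\mathbb P[T>D]=\log Q(z_n)+O\big((1+z_n)/\sqrt n\big).$$
For larger $\beta$, both probabilities are of order $e^{-I}/\sqrt n$ by Lemma 3(a),(c), so the same estimate holds.

Since $-(\log Q)'(x)\ge c(1+|x|)$ for $x\ge-1$, this proves (23) for $\beta\ge0$. For $\beta<0$, apply the same argument to $\mathbb P[T\le D]$.

*Conclusion.* By (22), (23) and monotonicity,
$$\theta_\epsilon=z^{-1}\big(Q^{-1}(\epsilon)/\sqrt n\big)+O(1/n).$$
By (21), $H=n\mathcal R_d(Q^{-1}(\epsilon)/\sqrt n)+O(1)$ and $W\asymp N\asymp n$. Since $\ell=O(n)$, Theorem 1 applies with a fixed $\kappa$. This proves Theorem 4.

For Corollary 1(a), integrate (22) to get $\mathcal R_d(z)=\mathbb R_U(d)+\sqrt{\mathbb V_U(d)}\,z+O(z^2)$, and use $Q^{-1}(\epsilon)^2\le2\ell$.

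For Corollary 1(b), define $\theta_\pm$ by $n\mathsf R(\theta_\pm)=n\mathsf R(\theta)-\frac12\log n\pm C$. For $C$ large, Theorem 4 places $\epsilon_n^\star$ between the two numbers $Q(\sqrt n\,z(\theta_\pm))$. Since $\mathsf E'=\rho\mathsf R'$ and $\rho$ is locally Lipschitz,
$$n\mathsf E(\theta_\pm)=n\mathsf E(\theta)-\tfrac\rho2\log n+O(1).$$
The estimate $Q(x)\asymp e^{-x^2/2}/x$ for $x\ge1$ finishes the proof. ∎

### C. Proof of Theorem 5

Since $\epsilon$ is fixed, Theorem 1 applies with $\kappa=\ell$. We locate $\theta_\epsilon$.

*Levels $\theta\ge\theta_{\max}$.* By interlacing, only the first coordinate is active. Using (21) at $\theta_{\max}$, we get $\sigma_1^2\asymp a^{2n}$ and
$$H=n\log a-\tfrac12\log\theta+O(1),\qquad N\le1.\tag{24}$$
Put $s=2\theta_{\max}\sqrt{\mathbb V_0}$. By (20), the sum $\sum_{i\ge2}X_i^2$ has mean $nd_{\max}+O(1)$ and variance $ns^2+O(1)$. Conditioning on $G_1$ and applying the Berry–Esseen theorem gives
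$$\mathbb P[\theta T>nd]=\mathbb E\,Q\Big(\frac{n(d-d_{\max})-\theta G_1^2}{s\sqrt n}\Big)+O(n^{-1/2}).$$

- If $d>d_{\max}$ and $\theta=xn$, the limit is $\mathbb P[xG_1^2>d-d_{\max}]$. This increases from $0$ to $1$ with $x$, so $\theta_\epsilon\asymp n$.
- If $d=d_{\max}$ and $\theta=x\sqrt n$, the limit is $\mathbb EQ(-xG_1^2/s)$. This increases from $\frac12$ to $1$, so $\theta_\epsilon\asymp\sqrt n$ for $\epsilon>\frac12$.
- If $d=d_{\max}$ and $\theta$ is a large constant, the probability is at least $\frac12+(c\theta-C)/\sqrt n>\frac12$ for large $n$. So $\theta_{1/2}=O(1)$.

With (24), this proves the last two cases of the theorem. It also proves the second case when $\theta_{1/2}\ge\theta_{\max}$.

*Levels $\theta<\theta_{\max}$.* It remains to treat $d=d_{\max}$ and $\epsilon\le\frac12$ with $\theta_\epsilon<\theta_{\max}$. For $\epsilon<\frac12$, the last inequality holds for all large $n$ by the preceding display.

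Write $\theta=(1-\delta)\theta_{\max}$ and $x=(d_{\max}-\mathsf D(\theta))/\theta_{\max}$. Then $2\langle f_\theta^2\rangle=s^2+O(x)$. By (20) and the Berry–Esseen theorem, uniformly for $\delta\le\frac12$,
$$\mathbb P[\theta T>nd_{\max}]=Q\Big(\frac{\sqrt n\,\theta_{\max}\,x}{\sqrt{2\langle f_\theta^2\rangle}}\Big)+O(n^{-1/2}).$$
Therefore, at $\theta=\theta_\epsilon$,
$$x=2q/\sqrt n+O(1/n).\tag{25}$$

Put $p_0=(a-1)/(\pi\sqrt a)$. From $g(\omega)=(a-1)^2+4a\sin^2(\omega/2)$ we get $\pi_\theta=p_0\sqrt\delta\,(1+O(\delta))$. Integrating $dx/d\delta=\pi_\theta$ and $d\mathsf R/d\delta=\pi_\theta/(2(1-\delta))$ gives
$$x=\tfrac23p_0\delta^{3/2}(1+O(\delta)),\qquad\mathsf R(\theta)=\log a+\tfrac x2+\tfrac15p_0\delta^{5/2}(1+O(\delta)).$$
Eliminating $\delta$,
$$\mathsf R(\theta)=\log a+\frac x2+\frac3{10}\Big(\frac3{2p_0}\Big)^{2/3}x^{5/3}+O(x^{7/3}).$$
By (21) and (25),
$$H=n\log a+q\sqrt n+\tfrac35(3/p_0)^{2/3}q^{5/3}n^{1/6}+O(1).$$
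Finally, $\langle(1-\theta g/\sigma^2)_+\rangle\asymp x$. So (21) gives $N\asymp\sqrt n$ if $q>0$, and $N=O(1)$ if $q=0$. Theorem 1 now yields the first two cases. ∎
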